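# Dynamics, Hierarchies, and a Spectral Ramsey Theorem for Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the dynamics on a network can be reproduced by a tree. We prove that, for every $0<\epsilon<1$, every connected undirected network with $n$ vertices and non-negative weights has a set $U$ of at least $n^{1-\epsilon}$ vertices on which it is spectrally equivalent to a weighted tree with leaf set $U$. The comparison is between the Schur complements of the two Laplacians onto $U$. The distortion is $O(\epsilon^{-3}\log^2(2/\epsilon))$, independent of $n$ and of the weights, and some networks require distortion $\Omega(1/\epsilon)$. This is a counterpart of the metric Ramsey theorem that preserves an entire quadratic form. For generalized Laplacians with a fixed interaction matrix, one tree then gives every eigenvalue of the process observed on $U$, up to the same factor and for all vertex delays at once. It also gives that process a Cheeger inequality with no square root. The tree approximation extends to non-conservative processes whose operator is symmetric and positive definite with non-positive off-diagonal entries.

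## 1 Introduction

A large network is often summarized by a hierarchy, in which vertices form small communities and these merge into larger ones. If the network really is a tree, the summary also explains its dynamics, since relaxation rates can be read from the volumes of the communities and the strengths of the edges joining them. Most networks are not trees, and it is unclear how much of their dynamics a hierarchy can describe.

Ghosh, Lerman, Teng and Yan (2014) showed that *centrality* and *communities* depend on the process that runs on a network. Their generalized Laplacian is specified by an interaction matrix and a delay at each vertex. Each choice of delays has its own centrality, conductance and Cheeger inequality. Each is therefore a separate problem, and the inequality locates only one eigenvalue, up to a square root. We ask whether a single hierarchy can account for all these processes and all their eigenvalues within a constant factor.

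No hierarchy can do this for every vertex. On the $n$-cycle, any tree distorts some effective resistance by a factor $\Omega(n)$ (Rabinovich & Raz, 1998). We will see that keeping half the vertices can still cost $\Omega(\log n)$. For $n^{1-\epsilon}$ vertices, however, the answer is positive. Our contributions are the following.

**Spectral Ramsey theorem:** Let $L$ be the Laplacian of a connected undirected network, and let $0<\epsilon<1$. There is a set $U$ of at least $n^{1-\epsilon}$ vertices and a tree with leaf set $U$ and Laplacian $H$ such that
$$H_U\preceq L_U\preceq O\big(\epsilon^{-3}\log^2(2/\epsilon)\big)\,H_U ,$$
where the subscript denotes the Schur complement onto $U$ (Theorem 1).

**A decomposition whose errors do not accumulate:** The recursion may have order $\log n$ levels, so even a constant loss per level is too much. We bound the network between two block-diagonal forms (Section 3) and use them to build a few levels of the tree (Section 4). We then exploit the low rank of the levels already built: discarding a constant fraction of the blocks recovers the slack that those levels used (Section 5).

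**Lower bound:** Some networks require distortion $\Omega(1/\epsilon)$, so the optimal distortion is polynomial in $1/\epsilon$ (Theorem 2).

**One tree for all delays:** Fix the interaction matrix. For every choice of delays, the same tree gives all eigenvalues of the process observed on $U$, within the distortion of Theorem 1. Its spectral gap is bounded linearly, from both sides, by the quality of the best community of the tree (Theorem 3).

**Non-conservative processes:** A tree approximation on $n^{1-\epsilon}/8$ vertices exists for every symmetric positive definite operator with non-positive off-diagonal entries. This includes linearized epidemics below threshold (Theorem 4).

The set $U$ depends on the interaction matrix, and the tree has auxiliary internal nodes. The results concern the process observed on $U$, not the full process. We do not determine the optimal exponent of $1/\epsilon$, and we make no claim about running time.

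## 2 Background and Related Work

A *network* is a connected graph on a set $V$ of $n\ge2$ vertices, with a symmetric non-negative interaction matrix $W=(w_{xy})$ and degrees $d_x=\sum_y w_{xy}$. Its Laplacian is $L=\mathrm{diag}(d)-W$. Delays $\tau_x>0$ define the generalized centralities $c_x=d_x\tau_x$ and the volume $\mathrm{vol}(S)=\sum_{x\in S}c_x$. With $\mathbf C=\mathrm{diag}(c)$, the generalized Laplacian is $\mathcal L=\mathbf C^{-1/2}L\mathbf C^{-1/2}$.

For a vector $\nu$ we write $\nu(S)=\sum_{x\in S}\nu(x)$. The constants $C_0,C_1,C_2$, and those in $O(\cdot)$, are absolute.

*Table 1. Glossary of notation.*

| Term | Description | Term | Description |
|---|---|---|---|
| $M[g]$ | Quadratic form $g^TMg$ | $N$ | Laplacian inside clusters |
| $M_Y$ | Schur complement onto $Y$ | $\kappa(x)$ | Leak at vertex $x$ |
| $\lVert\nu\rVert_M$ | Dual norm | $\lambda_R$ | Rate of cluster $R$ |
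| $\pi_R$ | Uniform distribution on $R$ | $\omega(R)$ | Load of cluster $R$ |
| $\bar g_R$ | Average $\langle\pi_R,g\rangle$ | $r_a$ | Resistance above tree node $a$ |

### 2.1 Dynamics Observed on a Subset

For a positive semi-definite matrix $M$ indexed by $X$, and $Y\subseteq X$, define
$$M_Y[g]=\min\{M[f]: f|_Y=g\},\qquad \|\nu\|_M^2=\sup_g\,\{2\langle\nu,g\rangle-M[g]\}\in[0,\infty].$$
When finite, $\|\nu\|_M^2$ equals $\nu^TM^+\nu$. A form applied to a vector on a larger set is applied to its restriction.

We use the following standard facts. Schur complements compose and preserve the order $\preceq$. Dual norms reverse that order and determine it. If $\nu$ is supported on $Y$, then $\|\nu\|_{M_Y}=\|\nu\|_M$. Finally, for vectors $v_i$ and numbers $r_i>0$,
$$\sum_i\frac{\langle v_i,g\rangle^2}{r_i}\le M[g]\ \text{ for all }g
\iff
\Big\|\sum_i y_iv_i\Big\|_M^2\le\sum_i r_iy_i^2\ \text{ for all }y. \tag{1}$$

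The matrix $L_U$ is again the Laplacian of a connected graph. Run the random walk of $\mathcal L$ and stop the clock whenever it is outside $U$. The resulting *observed process* has generalized Laplacian
$$\mathcal L^U=\mathbf C^{-1/2}L_U\mathbf C^{-1/2},$$
with $\mathbf C$ restricted to $U$ (see Avena & Gaudillière, 2013, Appendix A).

### 2.2 Hierarchies

A *hierarchy* on $U$ is a rooted tree with leaf set $U$, in which the edge above each non-root node $a$ has a resistance $r_a>0$. Let $H$ be its Laplacian, and let $\nu(a)$ be the sum of $\nu$ over the leaves below $a$. A zero-sum demand $\nu$ on $U$ can be routed in the tree in only one way, so
$$\|\nu\|_H^2=\sum_a r_a\,\nu(a)^2. \tag{2}$$
We call $U\subseteq V$ **$\Delta$-hierarchical** if some hierarchy on $U$ satisfies $H_U\preceq L_U\preceq\Delta H_U$. Non-empty subsets inherit this property.

### 2.3 Trees and Large Subsets

Bartal, Linial, Mendel and Naor (2005) proved that every $n$-point metric has $n^{1-\epsilon}$ points within constant distortion of an ultrametric. Mendel and Naor (2007) obtained the optimal distortion $O(1/\epsilon)$. Applied to effective resistance, this controls $\|\nu\|_L$ only when $\nu$ is supported on two vertices. Ding, Lee and Peres (2012) extract trees from the resistance metric to study the maximum of the Gaussian free field. Our comparison holds for every $\nu$, and so for the whole covariance matrix of that field's increments on $U$.

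Restricted invertibility (Bourgain & Tzafriri, 1987) and paving (Marcus, Spielman & Srivastava, 2015) do control a whole quadratic form. Their model is a diagonal matrix, which corresponds to a star. On an unweighted path, only $O(\log n)$ vertices can be within constant distortion of a star.

Räcke (2002) introduced trees that approximate all cuts, and Hajiaghayi (2026) showed that the optimal factor is $\Theta(\log n)$. The cycle shows that this has no spectral version on all vertices. Trees with auxiliary nodes also serve as preconditioners (Maggs et al., 2005) and describe capacities in Ahlfors-regular spaces (Arcozzi et al., 2014). To our knowledge, no constant-distortion spectral theorem for polynomially large subsets of arbitrary networks was known.

Schild (2018) and Miller, Walkington and Wang (2018) removed the square root from Cheeger's inequality by optimizing over all pairs of disjoint sets. Lemma 1 below is a sweep of their kind, with a thin buffer as in Makarychev et al. (2024). Recursive splitting follows Kannan, Vempala and Vetta (2004). Including a cluster's boundary in its weight follows Räcke (2002) and Goranci et al. (2021). Other borrowed tools are credited where they appear.

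## 3 Cluster Framework

Fix an integer $h\ge2$, which will be of order $1/\epsilon$, and put
$$b=2^h,\qquad \eta=\frac1{1200h},\qquad \alpha=\frac{\eta}{1000h}.$$

A *state* consists of:

- a set $X\subseteq V$, partitioned into *clusters*;
- a Laplacian $N$ on $X$ with no edges between different clusters;
- a *leak* $\kappa(x)\ge0$ at each vertex;
- a *rate* $\lambda_R>0$ for each cluster $R$.

We write $M=N+\mathrm{diag}(\kappa)$, and $N^R,M^R$ for the blocks on $R$. A second state, written with primes, *refines* the first if each of its clusters lies in a cluster of the first, $N'\preceq N_{X'}$, and $M_{X'}\preceq M'$. Refinement is transitive, and it implies
$$N'[g]\le N[g],\qquad \|\nu\|_{M'}\le\|\nu\|_M\quad\text{for }\nu\text{ supported on }X'. \tag{3}$$

### 3.1 Elimination and Cutting Transformations

We use two transformations. Each acts inside one cluster and produces a refinement.

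**Elimination.** To eliminate $z$, replace $M$ by $M_{X\setminus\{z\}}$. If $z$ has no edges, it simply disappears. Otherwise let $w$ denote the current weights and $d>0$ the degree of $z$ in $N$. The weight of $xy$ increases by $w_{xz}w_{zy}/(d+\kappa(z))$, and the leak at $x$ increases by $w_{xz}\kappa(z)/(d+\kappa(z))$. In $N_{X\setminus\{z\}}$ the weight of $xy$ increases by $w_{xz}w_{zy}/d$, which is at least as much, so the new state is a refinement. No remaining leak decreases, and the total leak of the cluster does not increase. Empty clusters are dropped.

**Cutting.** To cut an edge $xy$, remove it from $N$ and add $2w_{xy}$ to both $\kappa(x)$ and $\kappa(y)$. This is a refinement because $(g(x)-g(y))^2\le2g(x)^2+2g(y)^2$.

### 3.2 Splitting Transformations

For $x$ in a cluster $R$, let $\sigma(x)=\lambda_R+\alpha\kappa(x)$. The *load* of $R$ is
$$\omega(R)=\sigma(R)/\lambda_R=|R|+\alpha\kappa(R)/\lambda_R .$$
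We call $R$ *cohesive* if
$$\min_t\sum_{x\in R}\sigma(x)(g(x)-t)^2\le N^R[g]\quad\text{for all }g.$$
In particular, a cohesive cluster satisfies
$$\lambda_R\sum_{x\in R}(g(x)-\bar g_R)^2\le N^R[g]. \tag{4}$$

**Lemma 1.** *A non-cohesive cluster $R$ has a partition $S\cup B\cup S'$, with $S$ and $S'$ non-empty, for which the following holds. Eliminate $B$, cut all edges between $S$ and $S'$, and make these two sets clusters of rate $\lambda_R$. Then, for some $\xi>0$, both new clusters have load at least $\xi$, and*
$$|B|\le\eta\xi,\qquad \frac{\kappa'(S)+\kappa'(S')}{\lambda_R}\le\frac{\kappa(R)}{\lambda_R}+\frac{144\,\xi}{\eta}.$$

We call this operation a *split*, and $\xi$ its *cost*.

*Proof.* Take $g$ violating cohesion and subtract its $\sigma$-median. Since $N^R[g_+]+N^R[g_-]\le N^R[g]$, one of the two parts is a function $f\ge0$ with
$$N^R[f]<\sum_x\sigma(x)f(x)^2,\qquad \sigma(\{f>0\})\le\sigma(R)/2 .$$
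Let $\delta=\eta/6$. For $t>0$ put
$$S_t=\{f\ge(1+\delta)t\},\quad B_t=\{t<f<(1+\delta)t\},\quad \phi_t=\min\Big(1,\frac{(f-t)_+}{\delta t}\Big).$$
Direct integration gives
$$I:=\int_0^\infty\sigma(S_t)\,2t\,dt=\frac{\sum\sigma f^2}{(1+\delta)^2},\qquad \int_0^\infty\sigma(B_t)\,2t\,dt=(2\delta+\delta^2)I\le\frac\eta2I .$$
Consider an edge on which $f$ takes values $y\le y'$. The squared difference of $\phi_t$ across it is at most $(y'-y)/(\delta t)^2$ times the length of $[y,y']\cap[t,(1+\delta)t]$. Its integral against $2t\,dt$ is therefore at most $2(y'-y)^2\ln(1+\delta)/\delta^2$. Summing over edges,
$$\int_0^\infty N^R[\phi_t]\,2t\,dt\le\frac2\delta N^R[f]<\frac{18}{\eta}I .$$
Hence some $t$ satisfies
$$\frac{\sigma(B_t)}\eta+\frac{\eta}{36}N^R[\phi_t]<\sigma(S_t).$$

Take $S=S_t$, $B=B_t$, $S'=\{f\le t\}$ and $\xi=\sigma(S)/\lambda_R$. Then $|B|\le\sigma(B)/\lambda_R\le\eta\xi$. Both new loads are at least $\xi$, because $\sigma(S')\ge\sigma(S)$ and no leak decreases. Finally,
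$$\kappa'(S)+\kappa'(S')=(M^R)_{S\cup S'}[\mathbf 1_S-\mathbf 1_{S'}]\le M^R[2\phi_t-1]\le\kappa(R)+4N^R[\phi_t],$$
and $4N^R[\phi_t]\le144\,\sigma(S)/\eta$. ∎

Call a cluster *$s$-large* if it has more than $s/b$ vertices.

**Lemma 2.** *Start from a state on $X$ whose clusters have at most $s$ vertices and whose total load is $\Omega\le48|X|$. In any order, raise rates and split non-cohesive $s$-large clusters. Then the total load never exceeds $3\Omega$, the costs sum to at most $288h|X|$, and at most $|X|/4$ vertices are eliminated.*

*Proof.* Let $\ell(R)=h+\log_2\max(1,2b|R|/s)$, which lies in $[h,3h]$, and let $\Psi=\sum_R\omega(R)\ell(R)$. Raising a rate does not increase $\Psi$.

When an $s$-large cluster is split, neither piece has larger $\ell$, and the piece with fewer vertices loses at least $1$. By Lemma 1, $\Psi$ changes by at most
$$3h\cdot\frac{144\alpha\xi}{\eta}-\xi\le-\frac\xi2 .$$
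Initially $\Psi\le3h\Omega$. So the total load stays at most $3\Omega$, and $\sum\xi\le6h\Omega\le288h|X|$. The number of eliminated vertices is at most $\eta\sum\xi\le|X|/4$. ∎

### 3.3 Checkpoints

Let $s\in\{1,b,b^2,\dots\}$. A *checkpoint of size $s$* is a state in which every cluster is cohesive and satisfies
$$s/b<|R|\le s,\qquad \omega(R)\le48|R| .$$
Eliminating whole clusters leaves the others unchanged, and so preserves this property. Define $\Pi\nu=\sum_R\nu(R)\pi_R$.

**Lemma 3.** *At a checkpoint, $\|\nu-\Pi\nu\|_N^2\le(50/\alpha)\|\nu\|_M^2$ for every $\nu$ supported on $X$.*

*Proof.* Let $t$ be the $\sigma$-mean of $g$ on $R$. Cohesion gives $\lambda_R|R|(\bar g_R-t)^2\le N^R[g]$, so
$$\sum_{x\in R}\sigma(x)(g(x)-\bar g_R)^2=\sum_{x\in R}\sigma(x)(g(x)-t)^2+\sigma(R)(\bar g_R-t)^2\le49N^R[g].$$
Let $\bar g$ equal $\bar g_R$ on each $R$. Since $\kappa\le\sigma/\alpha$, we get $M[g-\bar g]\le(50/\alpha)N[g]$. Therefore
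$$2\langle\nu-\Pi\nu,g\rangle=2\langle\nu,g-\bar g\rangle\le\frac{50}\alpha\|\nu\|_M^2+N[g]. \qquad∎$$

## 4 Hierarchical Communities

We now build the part of the tree that lies between two checkpoints.

**Proposition 1.** *Every checkpoint of size $s\ge b$ is refined by a checkpoint of size $s/b^l$, for some $l\ge1$, with $|X'|\ge C_0^{-l}|X|$. Moreover, there is a rooted forest of depth at most $h+1$ with these properties.*

- *Its leaves are the new clusters, and the root above a leaf is the old cluster containing it.*
- *Each node $a$ carries a probability vector $\pi_a$, which is uniform on the cluster if $a$ is a root or a leaf.*
- *Each non-root node has a resistance $r_a>0$. With $v_a=\pi_a-\pi_{\mathrm{parent}(a)}$, all $g$ and all $\nu$ supported on $X'$ satisfy*
$$\sum_a\frac{\langle v_a,g\rangle^2}{r_a}\le N[g],\qquad \sum_a r_a\nu(a)^2\le\Delta_0\|\nu\|_M^2, \tag{5}$$
*where $\Delta_0=O(h^3\log^2h)$ and $\nu(a)$ is the sum of $\nu$ over the new clusters below $a$.*

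The proof occupies this section. Throughout it, $X,N,M$ refer to the input checkpoint.

> **Algorithm 1. Next Checkpoint**
>
> **Input:** a checkpoint of size $s\ge b$. **Output:** a smaller checkpoint.
>
> 1. *Slow phase.* Stage $0$ does nothing. In stage $j=1,2,\dots$, double the rate of every $s$-large cluster, then split non-cohesive $s$-large clusters until there are none. Stop when no $s$-large cluster remains.
> 2. *Pruning.* Eliminate the remaining vertices of the set $Z$ defined in Section 4.2.
> 3. *Fast phase.* For $l=1,2,\dots$, let $Y$ be the current vertex set and $s'=s/b^l$. Multiply all rates by $512$, then split non-cohesive $s'$-large clusters until there are none. If the $s'$-large clusters hold fewer than $|Y|/4$ vertices, eliminate them and continue. Otherwise keep only the $s'$-large clusters with $\omega(R)\le48|R|$, and go to step 4.
> 4. *Paving.* Keep only the family of clusters chosen in Section 4.4.

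The slow phase terminates. Each split increases the number of clusters, and a fixed cluster with at least two vertices stops being cohesive once its rate is high enough.

We need two tools. The first is proved in Appendix A.1.

**Lemma 4.** *Let $A$ be a Laplacian plus a non-negative diagonal matrix on a set $Q$. Let $j:Q\to\mathbb Z$ satisfy $2^i\sum_{j(x)=i}g(x)^2\le A[g]$ for all $i$ and $g$. For each $p\ge2$ there is a set $E\subseteq Q$ with $|E|\le2^{-p}|Q|$ and*
$$\sum_{x\in Q\setminus E}2^{j(x)}g(x)^2\le32p^2A[g]\quad\text{for all }g.$$

**Paving theorem** (Marcus, Spielman & Srivastava, 2015, Theorem 6.1). *Let $A$ be a real symmetric matrix with zero diagonal, and let $0<\theta<1$. Its index set can be partitioned into $O(\theta^{-4})$ parts whose principal submatrices have norm at most $\theta\|A\|$.*

### 4.1 Chains

A *snapshot* is an $s$-large cluster at the end of a stage of the slow phase, recorded with its stage, rate, Laplacian block and leaks. Snapshots are cohesive. The parent of a snapshot is the snapshot of the previous stage that contains it.

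The transformations refine each cluster separately. So the Laplacian forms of the children of a snapshot sum to at most its own. Consequently, the forms of pairwise incomparable snapshots sum to at most $N$.

The *class* of a snapshot $Q$ is $\lceil\log_2|Q|\rceil$. There are $h$ possible classes, and a snapshot has at most one child of its own class. The snapshots therefore fall into maximal paths of constant class, which we call *chains*. For a chain $\gamma$ we use this notation:

- $Q_\gamma,\lambda_\gamma,N^\gamma,\kappa_\gamma$ are the vertex set, rate, Laplacian and total leak of its first snapshot.
- $Q^*_\gamma,\lambda^*_\gamma$ are the vertex set and rate of its last snapshot.
- $\pi_\gamma$ is uniform on $Q^*_\gamma$, and $\bar g_\gamma=\langle\pi_\gamma,g\rangle$.
- $\mu_\gamma(x)$ is the rate of the last snapshot of $\gamma$ that contains $x$.

The sets $Q_\gamma$ form a laminar family, and those of one class are disjoint. The parent of $\gamma$ is the chain containing the parent of its first snapshot. If $\gamma$ starts at stage $0$, its parent is a root node representing the input cluster $Q_\gamma$. This defines $v_\gamma$.

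Fix $\gamma$, and let $A=N^\gamma+\lambda_\gamma^*\,\mathrm{diag}(\mathbf 1_{Q^*_\gamma})$. Any snapshot $Q$ of $\gamma$ contains $Q^*_\gamma$ and has $|Q|\le2|Q_\gamma^*|$. Hence
$$|Q|\bar g_Q^2\le4\sum_{Q^*_\gamma}g^2+4\sum_Q(g-\bar g_Q)^2 .$$
If $Q$ has rate $\lambda$, then $\lambda\le\lambda^*_\gamma$, and (4) gives
$$\lambda\sum_Qg^2\le5\lambda\sum_Q(g-\bar g_Q)^2+4\lambda\sum_{Q^*_\gamma}g^2\le5A[g].$$

Apply Lemma 4 to $5A/\lambda_\gamma$, with $2^{j(x)}=\mu_\gamma(x)/\lambda_\gamma$ and $p=\log_2(32h)$, to obtain a set $E_\gamma$. Evaluate its conclusion at $g-\bar g_\gamma$, noting that $A[g-\bar g_\gamma]\le2N^\gamma[g]$ by (4). Now sum over the chains of each class, and then over the $h$ classes. With $E=\bigcup_\gamma E_\gamma$ and $\beta=320p^2h$, we get $|E|\le|X|/32$ and
$$\sum_\gamma\sum_{x\in Q_\gamma\setminus E}\mu_\gamma(x)(g(x)-\bar g_\gamma)^2\le\beta N[g]. \tag{6}$$

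### 4.2 Boundaries of Chains

Let $K_j$ be the sum of $\kappa(Q)/\lambda_Q$ over the snapshots of stage $j$. Then $K_0\le48|X|/\alpha$. By Lemma 1, $K_j$ is at most $K_{j-1}/2$ plus $144/\eta$ times the total cost of stage $j$. Lemma 2 now gives
$$\sum_\gamma\frac{\kappa_\gamma}{\lambda_\gamma}\le\sum_jK_j=O(h^2|X|). \tag{7}$$

Let $\tilde X$ be the vertex set at the end of the slow phase, and let $\tilde M=M_{\tilde X}$. Write
$$\tilde M[f]=\sum_ew_e(\nabla_ef)^2 .$$
Here $e$ runs over the edges of $\tilde M$, with $\nabla_ef=f(x)-f(y)$, and over its leaks, with $\nabla_ef=f(x)$. Say that $e\in\partial\gamma$ if $\nabla_e\mathbf 1_{Q_\gamma}\ne0$. The state in which $\gamma$ starts refines the input, and its vertex set contains $\tilde X$. Therefore
$$\sum_{e\in\partial\gamma}w_e=\tilde M[\mathbf 1_{Q_\gamma}]\le\kappa_\gamma .$$

For $e$ in some $\partial\gamma$, let $\lambda_e=\min\{\lambda_\gamma:e\in\partial\gamma\}$. All such chains lie in one input cluster, and at most two start at any one stage. Thus
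$$\sum_{\gamma:\,e\in\partial\gamma}\sqrt{\lambda_e/\lambda_\gamma}\le2\sum_{i\ge0}2^{-i/2}<7 .$$
Define $\hat\kappa_\gamma=7\sum_{e\in\partial\gamma}w_e\sqrt{\lambda_\gamma/\lambda_e}$. The Cauchy–Schwarz inequality on each $e$ gives
$$\tilde M\Big[\sum_\gamma y_\gamma\mathbf 1_{Q_\gamma}\Big]\le\sum_\gamma\hat\kappa_\gamma y_\gamma^2 . \tag{8}$$
Also, by (7),
$$\sum_\gamma\frac{\hat\kappa_\gamma}{\lambda_\gamma}\le49\sum_e\frac{w_e}{\lambda_e}\le49\sum_\gamma\frac{\kappa_\gamma}{\lambda_\gamma}\le C_1h^2|X| .$$

Call $\gamma$ *good* if
$$\hat\kappa_\gamma\le8C_1h^2\lambda_\gamma|Q_\gamma|\qquad\text{and}\qquad|Q_\gamma\cap E|\le|Q_\gamma|/2 .$$
The sets $Q_\gamma$ that fail the first condition have total size at most $|X|/8$. Those that fail the second cover at most $2|E|$ vertices, by laminarity. Let $Z$ be the union of $E$ and all these sets. Then $|Z|\le|X|/4$.

For good chains set
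$$r_\gamma=\frac{26\beta}{\lambda_\gamma|Q_\gamma|}.$$
All remaining sums over chains are over good chains. Use the functions in (8) as test functions in the definition of $\|\nu\|_{\tilde M}=\|\nu\|_M$, and optimize $y$. For $\nu$ supported on $\tilde X$ this gives
$$\sum_\gamma r_\gamma\,\nu(Q_\gamma)^2\le208\,C_1\beta h^2\|\nu\|_M^2 . \tag{9}$$

Next suppose that a good chain $\gamma$ has a parent chain $\gamma'$. On $Q_\gamma$ we have $\mu_\gamma\ge\lambda_\gamma$ and $\mu_{\gamma'}=\lambda_\gamma/2$. At least half of $Q_\gamma$ lies outside $E$, so
$$\lambda_\gamma|Q_\gamma|\langle v_\gamma,g\rangle^2\le\sum_{x\in Q_\gamma\setminus E}\Big(4\mu_\gamma(x)(g(x)-\bar g_\gamma)^2+8\mu_{\gamma'}(x)(g(x)-\bar g_{\gamma'})^2\Big).$$
The children of a chain have disjoint vertex sets, so by (6) these terms sum to at most $12\beta N[g]$. If instead the parent of $\gamma$ is a root $R$, the left side is at most $2N^R[g]$, by (4) and $|R|\le2|Q^*_\gamma|$. Since $12\beta+2\le13\beta$,
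$$\sum_\gamma\frac{\langle v_\gamma,g\rangle^2}{r_\gamma}\le\frac12N[g]. \tag{10}$$

### 4.3 The Fast Phase

After pruning, at least $|X|/2$ vertices remain, and the total load is at most $144|X|$. We claim that round $l$ of the fast phase begins with
$$|Y|\ge2^{-l}|X|,\qquad\text{cluster sizes at most }s/b^l,\qquad\text{total load at most }288|Y| .$$
This holds for $l=1$. If it holds for $l$, multiplying the rates by $512$ reduces the load to at most $2|Y|$. By Lemma 2, the splitting then leaves at least $3|Y|/4$ vertices and load at most $6|Y|$. If the phase continues, at least $|Y|/2$ vertices remain, in clusters of size at most $s/b^{l+1}$. This proves the claim for $l+1$.

The phase stops no later than the round with $s'=1$, since every cluster is then $s'$-large. In the last round, clusters with $\omega(R)>48|R|$ hold at most $|Y|/8$ vertices. The result is therefore a checkpoint of size $s/b^l$ with at least $2^{-l-3}|X|$ vertices.

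### 4.4 Attaching the Leaves

Let $R$ be a cluster of this checkpoint, with rate $\lambda'_R$. All its vertices lie in the same snapshots. Let $\gamma(R)$ be the chain of the last such snapshot, and let $\mu_R$ be that snapshot's rate. Make $R$ a child of $\gamma(R)$, so that $v_R=\pi_R-\pi_{\gamma(R)}$.

Because of the pruning, $R$ avoids $E$ and every chain above it is good. The ratio
$$\theta=\frac{\mu_R}{\lambda'_R}=\frac1{2\cdot512^{\,l}}$$
is the same for all $R$. By (6) and convexity,
$$\sum_R\mu_R|R|\langle v_R,g\rangle^2\le\beta N[g].$$

Let $\Gamma$ be the Gram matrix of the vectors $\sqrt{\mu_R|R|}\,v_R$ in the norm $\|\cdot\|_N$. By (1), $0\preceq\Gamma\preceq\beta I$, so $\|\Gamma-\mathrm{diag}\,\Gamma\|\le\beta$. Pave $\Gamma-\mathrm{diag}\,\Gamma$ with parameter $\theta$, and keep the part that contains the most vertices. This is the output checkpoint. It has $\Omega(\theta^42^{-l}|X|)$ vertices, which is at least $C_0^{-l}|X|$ for a suitable absolute $C_0$.

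The forest consists of the kept clusters and their ancestors. Classes strictly decrease from a chain to its children, so the depth is at most $h+1$. Set
$$r_R=\frac{2(\Gamma_{RR}+\theta\beta)}{\mu_R|R|}.$$
The paving bound says that, for all coefficients $y_R$ on the kept clusters,
$$\Big\|\sum_Ry_Rv_R\Big\|_N^2\le\frac12\sum_Rr_Ry_R^2\le\Big\|\sum_Ry_Rv_R\Big\|_N^2+2\beta\sum_R\frac{y_R^2}{\lambda'_R|R|}. \tag{11}$$
The left inequality and (1) give $\sum_R\langle v_R,g\rangle^2/r_R\le N[g]/2$. Together with (10), this is the first inequality of (5).

For the second, take $y_R=\nu(R)$ in (11). We bound the two terms on its right side. Since $\kappa'(R)\le48\lambda'_R|R|/\alpha$, test functions that are constant on each new cluster give
$$\sum_R\frac{\nu(R)^2}{\lambda'_R|R|}\le\frac{48}\alpha\|\nu\|_{M'}^2\le\frac{48}\alpha\|\nu\|_M^2 .$$
Telescoping along the forest gives
$$\sum_R\nu(R)v_R=(\nu-\Pi\nu)-(\nu-\Pi'\nu)-\sum_\gamma\nu(Q_\gamma)v_\gamma ,$$
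where $\Pi'$ belongs to the output checkpoint. By Lemma 3 and (3), each of the first two vectors has $\|\cdot\|_N^2\le(50/\alpha)\|\nu\|_M^2$. By (10) and (1), the third has $\|\cdot\|_N^2\le\frac12\sum_\gamma r_\gamma\nu(Q_\gamma)^2$, which (9) bounds.

Hence $\sum_Rr_R\nu(R)^2\le O(\beta h^2)\|\nu\|_M^2$. Adding (9) proves (5) with $\Delta_0=O(\beta h^2)=O(h^3\log^2h)$. This completes the proof of Proposition 1. ∎

## 5 Spectral Ramsey Theorem

### 5.1 Renewal and Composition

Adding the inequalities (5) over all checkpoints would give a distortion that grows with $n$. The next lemma, proved in Appendix A.2, prevents this growth.

**Lemma 5 (Renewal).** *Let $F$ be a positive definite form on a finite-dimensional space, and let $\Phi,F^1,\dots,F^m$ be positive semi-definite forms with $m\ge32\,\mathrm{rank}\,\Phi$. Suppose that*
$$\sum_iF^i\preceq F\qquad\text{and}\qquad\Phi+\frac14\sum_iF^i\preceq F .$$
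*Then some set $J$ of $\lfloor m/32\rfloor$ indices satisfies $\Phi+\frac12\sum_{i\in J}F^i\preceq F$.*

We also use a network version of the metric composition of Bartal et al. (2005).

**Lemma 6 (Composition).** *For every $n$-vertex network $G$ and every $t\ge1$, there is a network $G^{(t)}$ on $n^t$ vertices with the following property. If $G^{(t)}$ has a $\Delta$-hierarchical set of size $u$, then $G$ has a $2\Delta$-hierarchical set of size at least $u^{1/t}$.*

*Proof.* Fix a root of $G$, and let $G^{(0)}$ be a single vertex. To form $G^{(i+1)}$, identify each vertex of $G$ with the root of its own copy of $G^{(i)}$, and keep the root of $G$. Scale up the weights of the copies until their effective resistances are at most $1/\|L\|$.

The nested copies in $G^{(t)}$ form an $n$-ary tree of depth $t$. So in some copy, at least $u^{1/t}$ of the $n$ sub-copies meet the given set. Choose one point of the set in each, and identify it with the corresponding vertex of $G$.

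A copy meets the rest of the network only at its root. Thus, up to a common scale factor, a zero-sum $\nu$ on the chosen points has squared dual norm
$$\|\nu\|_L^2+\sum_x\rho_x\nu(x)^2,\qquad0\le\rho_x\le1/\|L\| .$$
This lies between $\|\nu\|_L^2$ and $2\|\nu\|_L^2$. ∎

### 5.2 Large Hierarchical Sets

**Theorem 1 (Spectral Ramsey Theorem).** *For every $0<\epsilon<1$, every $n$-vertex network has a $\Delta(\epsilon)$-hierarchical set of at least $n^{1-\epsilon}$ vertices, where*
$$\Delta(\epsilon)=O\big(\epsilon^{-3}\log^2(2/\epsilon)\big).$$

*Proof.* Let $C_2=256C_0$. Choose $h=O(1/\epsilon)$ so that
$$h\ge\frac{\log_2C_2}{\epsilon},\qquad\frac{4(h+1)C_2^2}{b}\le\frac1{128}.$$

*The checkpoints.* Checkpoint $0$ has the single cluster $V$, Laplacian $L$, no leaks, and rate equal to the second eigenvalue of $L$. Its size is $s_0=b^{\lceil\log_bn\rceil}$.

Given checkpoint $k-1$, of size $s_{k-1}>1$, apply Proposition 1. We obtain a forest and a provisional checkpoint of size $s_k=s_{k-1}/b^{l_k}$ on a set $\hat X_k$. Checkpoint $k$ will consist of some of its clusters, covering a set $X_k$ with $|X_k|\ge|\hat X_k|/256$.

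To treat both inequalities of (5) together, we work with pairs $(g,\nu)$ of zero-sum vectors on $V$, where $\nu$ is supported on the current vertex set. Let $N^{(k)},M^{(k)}$ be the matrices of checkpoint $k$, and define
$$F_k[g,\nu]=N^{(k)}[g]+\|\nu\|^2_{M^{(k)}},\qquad
\Phi_k[g,\nu]=\frac14\sum_a\Big(\frac{\langle v_a,g\rangle^2}{r_a}+\frac{r_a\nu(a)^2}{\Delta_0}\Big).$$
The sum is over the non-root nodes of the $k$th forest. The form $F_0=L[g]+\|\nu\|_L^2$ is finite and positive definite. By (3) and (5),
$$F_k\preceq F_{k-1},\qquad\Phi_k\preceq\tfrac14F_{k-1}.$$
Each $F_k$ is a sum of positive semi-definite forms, one per cluster.

Put $\bar\Phi_k=\Phi_k+\Phi_{k-3}+\Phi_{k-6}+\cdots$, where $\Phi_i=0$ for $i\le0$. We maintain the invariant
$$\bar\Phi_{k-2}+\tfrac12F_k\preceq F_0 . \tag{12}$$
Once forest $k+1$ is built, (12) implies
$$\bar\Phi_{k+1}+\tfrac14F_k\preceq F_0 . \tag{13}$$

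*Maintaining the invariant.* For $k\le2$, (12) holds without discarding any cluster. Let $k\ge3$, and let $\hat F_k$ be the form of the provisional checkpoint. Then $\hat F_k\preceq F_{k-3}\preceq F_0$, and (13) at index $k-3$ gives
$$\bar\Phi_{k-2}+\tfrac14\hat F_k\preceq F_0 .$$

Let $q_i=|\hat X_i|/s_i$. Then $q_i\ge(b/C_2)q_{i-1}\ge2q_{i-1}$ for $2\le i\le k$. Forest $i$ has at most $bq_i$ leaves, so $\mathrm{rank}\,\Phi_i\le2(h+1)bq_i$. Therefore
$$\mathrm{rank}\,\bar\Phi_{k-2}\le4(h+1)b\,q_{k-2}\le\frac{4(h+1)C_2^2}{b}\,q_k\le\frac{q_k}{128}.$$
Since $bq_{k-2}>1$, these inequalities also show that $q_k\ge128$.

Pack the provisional clusters greedily into groups of between $s_k$ and $2s_k$ vertices, leaving out fewer than $s_k$ vertices. There are $m\ge q_k/4$ groups. Apply Lemma 5, with $F^i$ the part of $\hat F_k$ belonging to group $i$. It selects $\lfloor m/32\rfloor\ge q_k/256$ groups for which (12) holds. They contain at least $|\hat X_k|/256$ vertices, as required.

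*The tree.* The construction ends with a checkpoint $K$ of size $1$, whose clusters are single vertices. Let $U=X_K$. Since $\sum_kl_k=\lceil\log_bn\rceil$,
$$|U|\ge C_2^{-\lceil\log_bn\rceil}\,n\ge n^{1-\epsilon}/C_2 .$$
Identify the roots of each forest with the corresponding leaves of the previous one, and keep only the nodes above $U$. This is a hierarchy on $U$; let $H$ be its Laplacian.

By (13), each of $\bar\Phi_K,\bar\Phi_{K-1},\bar\Phi_{K-2}$ is at most $F_0$. Hence $\sum_k\Phi_k\preceq3F_0$, which gives
$$\sum_a\frac{\langle v_a,g\rangle^2}{r_a}\le12L[g],\qquad\sum_ar_a\nu(a)^2\le12\Delta_0\|\nu\|_L^2 .$$
The first inequality is unchanged by adding a constant to $g$. Its left side is the energy in $H$ of the function $a\mapsto\langle\pi_a,g\rangle$, which agrees with $g$ on $U$. Minimizing over the values of $g$ outside $U$ yields $H_U\preceq12L_U$. The second inequality and (2) yield $L_U\preceq12\Delta_0H_U$. So $U$ is $144\Delta_0$-hierarchical.

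*Removing the constant.* Apply what we have proved to $G^{(t)}$. By Lemma 6, $G$ has a $288\Delta_0$-hierarchical set of size at least $C_2^{-1/t}n^{1-\epsilon}$. This holds for every $t$, so the largest such set has at least $n^{1-\epsilon}$ vertices. ∎

**Corollary 1.** *The vertices of every network can be partitioned into at most $n^\epsilon/\epsilon$ sets, each $\Delta(\epsilon)$-hierarchical.*

*Proof.* Repeatedly apply Theorem 1 to $L_Y$, where $Y$ is the set of unused vertices; a last single vertex forms its own set. Removing at least $|Y|^{1-\epsilon}$ vertices decreases $|Y|^\epsilon$ by at least $\epsilon$, by concavity. ∎

### 5.3 Lower Bound

**Theorem 2 (Distortion Lower Bound).** *For every $0<\epsilon\le1/4$ there are networks with arbitrarily large $n$ in which every $\Delta$-hierarchical set of at least $n^{1-\epsilon}$ vertices has $\Delta=\Omega(1/\epsilon)$.*

*Proof.* Let $G$ be the unweighted hypercube of dimension $d=\lfloor1/\epsilon\rfloor\ge4$, with $n_0=2^d$ vertices. We use the networks $G^{(t)}$. Since $n_0^{1-\epsilon}\ge n_0/2$, Lemma 6 reduces the theorem to the following claim: if $U$ is $\Delta$-hierarchical in $G$ and $|U|\ge n_0/2$, then $\Delta=\Omega(d)$.

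*Separating small sets is expensive.* Suppose $f=1$ on $A$ and $f=0$ on $B$, where $1\le|A|,|B|\le2\sqrt{n_0}$. Let $u=f-\mathbb Ef$. Then $|u|\ge1/2$ on one of the two sets, say $A$. The logarithmic Sobolev inequality of Gross (1975) states that
$$\sum_xu(x)^2\ln\frac{u(x)^2}{\mathbb Eu^2}\le L[u].$$
For any $\varphi$, the left side is at least $\sum u^2\varphi-\ln(\mathbb Ee^\varphi)\sum u^2$. Take $\varphi=\mathbf 1_A\ln(n_0/|A|)$, so that $\mathbb Ee^\varphi\le2$, and use $\sum u^2\le L[u]/2$. This gives $\frac14|A|\ln(n_0/|A|)\le2L[f]$. Since $\ln(n_0/|A|)\ge d/6$,
$$L[f]\ge\frac d{48}\min(|A|,|B|). \tag{14}$$

*Dividing the tree.* Take a lowest node with at least $\sqrt{n_0}$ vertices of $U$ below it. Remove subtrees of its children, with their edges to it, until between $\sqrt{n_0}$ and $2\sqrt{n_0}$ vertices of $U$ have been removed. Repeat as long as possible. We obtain edge-disjoint subtrees whose sets $P\subseteq U$ cover at least $n_0/2-\sqrt{n_0}\ge n_0/4$ vertices.

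Let $p_i(P)$ be the fraction of $P$ on which coordinate $i$ takes its less frequent value. Entropy is subadditive, and the binary entropy of $p$ is at most $2\sqrt p$. So $d/2\le\sum_i2\sqrt{p_i(P)}$, which gives $\sum_ip_i(P)\ge d/16$.

*Comparing energies.* The $i$th coordinate function has energy $n_0/2$ in $G$. Its restriction to $U$ therefore extends to the tree with energy at most $n_0/2$.

Restrict this extension to the subtree of $P$, and continue it by a constant on each branch outside that subtree. This adds no energy. By $L_U\preceq\Delta H_U$ and (14), the energy inside the subtree is at least $d\,p_i(P)|P|/(48\Delta)$. Summing over $P$ and $i$,
$$\frac{dn_0}2\ge\frac d{48\Delta}\cdot\frac d{16}\cdot\frac{n_0}4 ,$$
so $\Delta\ge d/1536$. ∎

## 6 Consequences for Dynamics

### 6.1 A Linear Cheeger Inequality

Fix $W$, and take $U$, $H$ and $\Delta=\Delta(\epsilon)$ from Theorem 1. None of these depends on the delays.

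Given the delays, re-root the tree at a node whose removal leaves components of volume at most $\mathrm{vol}(U)/2$. For an edge $e$, let $S_e\subseteq U$ be the community beyond $e$; edges with $S_e=\emptyset$ are ignored. Write $f\ge e$ if $f=e$ or $f$ lies beyond $e$. Define
$$\psi(e)=\frac{\mathrm{vol}(S_e)}{\sum_{f\ge e}r_f\,\mathrm{vol}(S_f)^2},\qquad\psi=\min_e\psi(e).$$
Keeping only the term $f=e$ would give the generalized conductance of the tree cut at $e$. The other terms account for the time needed to reach $e$ from inside the community.

**Theorem 3 (Spectrum and Cheeger Inequality for All Delays).** *For every choice of positive delays, let $\mathcal H=\mathbf C^{-1/2}H_U\mathbf C^{-1/2}$. The eigenvalues of the process observed on $U$ satisfy*
$$\lambda_k(\mathcal H)\le\lambda_k(\mathcal L^U)\le\Delta\,\lambda_k(\mathcal H)\qquad(1\le k\le|U|),$$
*and*
$$\psi/4\le\lambda_2(\mathcal L^U)\le2\Delta\,\psi .$$

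*Proof.* The first statement follows from the Courant–Fischer theorem. For the second, it suffices to show that $\psi/4\le\lambda_2(\mathcal H)\le2\psi$. This is the classical Carleson embedding argument on a tree (see Arcozzi et al., 2014), which we recall.

Let $u_f$ be the $c$-weighted average of a function $u$ on $S_f$. By (2),
$$\frac1{\lambda_2(\mathcal H)}=\max_{u\ne0,\ \sum c_xu(x)=0}\ \frac{\sum_fr_f\,\mathrm{vol}(S_f)^2u_f^2}{\sum_xc_xu(x)^2}.$$
Take $u=1$ on $S_e$ and constant elsewhere. The denominator is then at most $2\,\mathrm{vol}(S_e)$, so $\lambda_2(\mathcal H)\le2\psi(e)$.

Conversely, let $u^*(x)$ be the largest $|u_f|$ with $x\in S_f$, or $0$ if there is no such edge. Among the edges with $|u_f|>t$, those with no other such edge above them have disjoint communities inside $\{u^*>t\}$. Hence
$$\sum_{f:\,|u_f|>t}r_f\,\mathrm{vol}(S_f)^2\le\frac{\mathrm{vol}(\{u^*>t\})}\psi .$$
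Integrate against $2t\,dt$ and apply Doob's inequality $\sum c\,(u^*)^2\le4\sum c\,u^2$. This gives $1/\lambda_2(\mathcal H)\le4/\psi$. ∎

### 6.2 Special Cases

**Normalized and scaled graph Laplacians.** Both use the adjacency matrix as $W$ and differ only in their delays. One set $U$ and one tree serve both.

**Replicator and unbiased Laplacian.** These reweigh the edges, so each has its own set and tree. The replicator's weights are products of Perron vector entries and can range over exponentially many orders of size. Theorem 1 is unaffected, since its bound does not involve the weights.

### 6.3 Non-conservative Processes

Ghosh et al. (2014) end by asking about processes that do not conserve volume. Consider $d\theta/dt=-M\theta$, where $M$ is a *Stieltjes matrix*, that is, symmetric and positive definite with non-positive off-diagonal entries. An example is the linearized epidemic $M=I-\zeta W$ with $0<\zeta<1/\lambda_{\max}(W)$.

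**Theorem 4 (Non-conservative Spectral Ramsey Theorem).** *Let $M$ be an $n\times n$ Stieltjes matrix and let $0<\epsilon<1$. There is a set $U$ of at least $n^{1-\epsilon}/8$ indices, and a Stieltjes matrix $H$ on $U$ and auxiliary nodes whose off-diagonal entries are supported on a tree, such that*
$$H_U\preceq M_U\preceq2\Delta(\epsilon/2)\,H_U .$$

*Proof.* The statement is invariant under multiplying $M$ on both sides by a positive diagonal matrix. The vector $M^{-1}\mathbf 1$ is positive, and scaling by it makes all row sums positive. So we may assume that $M$ is the Laplacian of a network with the row and column of one extra vertex $o$ deleted.

Glue $16n$ copies of this network at $o$, and apply Theorem 1 with $\epsilon/2$. The resulting set has at least $(4n)^{2-\epsilon}\ge2(n+1)$ vertices. At least half of them remain after removing $o$ and the copy that contains the most. Hence two copies contain subsets $U_1,U_2$ of it, each with at least $(4n)^{2-\epsilon}/(32n)\ge n^{1-\epsilon}/8$ vertices.

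Let $\rho_i=1/M_{U_i}[\mathbf 1]$ be the effective resistance between $U_i$ and $o$, labelled so that $\rho_2\le\rho_1$. The set $U_1\cup U_2$ is $\Delta(\epsilon/2)$-hierarchical. Restrict this comparison to vectors that vanish on $U_2$.

On the tree side, this deletes the rows and columns of $U_2$ and leaves a Stieltjes matrix $H$ of the required form. On the network side, it leaves a form $M'$ on $U_1$ with
$$\|\nu\|_{M'}^2=\|\nu\|_M^2+\rho_2\,\nu(U_1)^2,$$
by the series law. The Cauchy–Schwarz inequality gives $\rho_1\nu(U_1)^2\le\|\nu\|_M^2$. Thus $M'\preceq M_{U_1}\preceq2M'$, and we take $U=U_1$. ∎

## 7 Conclusion

Every connected undirected network has $n^{1-\epsilon}$ vertices on which its Laplacian form is that of a tree, up to a factor depending only on $\epsilon$. For the process observed there, changing the delays changes the volumes of the communities, but one hierarchy continues to describe the whole spectrum.

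Three questions remain open. The optimal exponent of $1/\epsilon$ lies between $1$ and $3$. We do not know whether polynomially large sets exist for every distortion greater than $1$. Finally, a nearly linear time construction would make the hierarchy usable for community detection in large networks.

## A Appendices

### A.1 Proof of Lemma 4

We combine the truncation method of Maz'ya (2011) with the Stroock–Varopoulos inequality and the ground-state transform.

Let $f\ge0$ and $t>0$. Put $t_i=2^{-i/2}t$ and $f_i=\min(f,t_i)-\min(f,t_{i+1})$. These truncations use disjoint ranges of values, so $\sum_iA[f_i]\le A[f]$. If $j(x)=i$ and $f(x)\ge t_i$, then $f_i(x)\ge t_i/4$. Applying the hypothesis to each $f_i$ gives
$$\big|\{x:2^{j(x)/2}f(x)\ge t\}\big|\le16A[f]/t^2 . \tag{15}$$

The hypothesis makes $A$ positive definite, so $A^{-1}$ has non-negative entries and a positive diagonal. Define the positive functions
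$$\nu=2^{j(1-1/p)},\qquad u=A^{-1}\nu,\qquad z=2^{j/p}u,\qquad f=u^{p/2},$$
and let $a^p=16A[f]/|Q|$. By (15), $|\{z\ge t\}|\le|Q|(a/t)^p$. Hence
$$\sum_xz(x)^{p-1}\le|Q|\int_0^\infty(p-1)t^{p-2}\min\big(1,(a/t)^p\big)\,dt=p\,a^{p-1}|Q| .$$

For $y,y'\ge0$, the Cauchy–Schwarz inequality gives
$$(y^{p/2}-y'^{\,p/2})^2\le\frac{p^2}{4(p-1)}(y-y')(y^{p-1}-y'^{\,p-1}),$$
and the constant is at most $p$. Summing over edges and adding the diagonal part,
$$A[f]\le p\,\langle Au,u^{p-1}\rangle=p\sum_xz(x)^{p-1}\le p^2a^{p-1}|Q| .$$
So $a\le16p^2$, and the set $E=\{z\ge32p^2\}$ has at most $2^{-p}|Q|$ elements.

Finally, let $w_{xy}$ be the edge weights of $A$. Expanding both sides shows that
$$A[g]=\sum_x\frac{\nu(x)}{u(x)}g(x)^2+\sum_{\{x,y\}}w_{xy}u(x)u(y)\Big(\frac{g(x)}{u(x)}-\frac{g(y)}{u(y)}\Big)^2 .$$
Outside $E$ we have $\nu/u=2^j/z\ge2^j/(32p^2)$, which proves the lemma. ∎

### A.2 Proof of Lemma 5

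Choose coordinates in which $F=I$. We may assume that $\Phi\ne0$. We may also assume that $\Phi\prec I$: otherwise prove the lemma for $t\Phi$ and let $t\uparrow1$, using that there are finitely many sets $J$.

Write $(I-\Phi)^{-1}=I+K$, where $K\succeq0$ has rank $d=\mathrm{rank}\,\Phi$. Let $S=\sum_iF^i$. The hypothesis $S\preceq4(I-\Phi)$ gives $\|S^{1/2}(I+K)S^{1/2}\|\le4$, and hence $\|K^{1/2}SK^{1/2}\|\le4$. So the matrices
$$A_i=\tfrac14K^{1/2}F^iK^{1/2},$$
viewed on the $d$-dimensional range of $K$, satisfy $\sum_iA_i\preceq I$.

We choose $J$ by the upper barrier method of Batson, Spielman and Srivastava (2012), in the higher-rank form of de Carli Silva, Harvey and Sato (2016). Let $\delta=4/m$. We add indices one at a time. With $A=\sum_{i\in J}A_i$ and $u=\frac18+\delta|J|$, we maintain
$$A\prec uI,\qquad\mathrm{tr}(uI-A)^{-1}\le8d .$$
This holds for $J=\emptyset$. Suppose it holds and $|J|<m/32$. Let $P=((u+\delta)I-A)^{-1}$, and define
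$$\chi_i=\mathrm{tr}(A_iP)+\frac{\mathrm{tr}(A_iP^2)}{\delta\,\mathrm{tr}P^2}.$$
Then $\sum_i\chi_i\le8d+m/4\le m/2$, so some $i\notin J$ has $\chi_i<1$. Put $a=\mathrm{tr}(A_iP)<1$. Since $\|P^{1/2}A_iP^{1/2}\|\le a$, we have $A+A_i\prec(u+\delta)I$, and
$$\mathrm{tr}\big((u+\delta)I-A-A_i\big)^{-1}\le\mathrm{tr}P+\frac{\mathrm{tr}(A_iP^2)}{1-a}\le\mathrm{tr}P+\delta\,\mathrm{tr}P^2\le\mathrm{tr}(uI-A)^{-1}.$$
So $i$ can be added to $J$.

After $\lfloor m/32\rfloor$ steps, $u\le1/4$. Writing $S_J=\sum_{i\in J}F^i$, we obtain
$$\|S_J^{1/2}KS_J^{1/2}\|=\|K^{1/2}S_JK^{1/2}\|\le1 .$$
Also $S_J\preceq I$. Therefore $\|S_J^{1/2}(I-\Phi)^{-1}S_J^{1/2}\|\le2$, which says that $\Phi+\frac12S_J\preceq I$. ∎
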